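# A short proof of the regular coderivative formula for parametric equilibria with non-unique multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract** Henrion, Outrata and Surowiec computed the regular coderivative of the solution map to a generalized equation with $C^2$ inequality constraints. Their formula assumes the Mangasarian–Fromovitz and constant rank constraint qualifications, a strong second-order condition, a range condition, and either convexity or gradient structure. We prove their theorem from the Karush–Kuhn–Tucker conditions, the Farkas lemma and the classical rank theorem. The proof uses neither sensitivity theory nor a formula for the graphical derivative of the normal cone mapping. It also shows that the convexity or gradient assumption is superfluous, and that the second-order and range conditions can be replaced by one weaker nondegeneracy condition.

**Keywords** Generalized equation · Regular coderivative · Constant rank constraint qualification · Rank theorem

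**Mathematics Subject Classification** 49J53 · 90C31 · 90C46

## 1 Introduction

Consider the generalized equation (GE)

$$0\in F(x,y)+\widehat N_\Gamma(y),\qquad \Gamma=\{y\in\mathbb R^m\mid q(y)\le 0\},\tag{1}$$

in the unknown $y$, with parameter $x\in\mathbb R^n$. Here $F:\mathbb R^n\times\mathbb R^m\to\mathbb R^m$ is of class $C^1$, $q:\mathbb R^m\to\mathbb R^s$ is of class $C^2$, and $\widehat N_\Gamma$ is the regular normal cone. Let $S(x)$ be the set of solutions to (1). The regular coderivative of $S$ yields strong stationarity conditions for optimization problems constrained by (1). The main theorem of Henrion, Outrata and Surowiec [8, Theorem 3.1] expresses this coderivative through a single, arbitrarily chosen Lagrange multiplier, even when the multipliers are not unique. We give an elementary proof of that theorem, restated below as Theorem 2.1.

The proof in [8] rests on the sensitivity theorems of Ralph and Dempe [11] and of Luo, Pang and Ralph [10]. These show that $S$ is locally a Lipschitz function and identify its directional derivative. Henrion, Kruger and Outrata [7] continued the analysis for nonconvex $\Gamma$ under the same constraint qualifications.

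A second approach is due to Gfrerer and Outrata [5]. One first computes the graphical derivative of $\widehat N_\Gamma$, which is possible under much weaker qualification conditions (see also Chieu and Hien [4]). One then passes to $S$ by a calculus rule [5, Theorem 4], which requires a nondegeneracy condition and metric subregularity of the GE. Related estimates appear in [3,6]. This approach is more general than ours. To obtain [8, Theorem 3.1] from it, however, one needs the derivative formula, the calculus rule and a verification of subregularity.

Our proof avoids these ingredients by never solving (1) for a prescribed parameter. Tangent vectors to the graph of $S$ can be produced by curves along which $x$ is an unknown, just like $y$ and the multiplier. Under the hypotheses of the exact formula, the equations defining such curves have constant rank, so the rank theorem supplies the curves. The second-order condition enters only in a few lines of linear algebra.

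Section 2 states the theorem and the three textbook facts that we use. Section 3 proves one inclusion and Sect. 4 the other. Borrowed ideas are identified in Remarks 3.1 and 4.1. The separate upper estimates in [8, Theorems 3.2 and 3.3], which involve limiting coderivatives, are not treated here.

We write $\operatorname{Gr}S$ for the graph of $S$ and $\operatorname{Im}A$ for the range of a matrix $A$. For a cone $C$, its negative polar is $C^0$ and its orthogonal complement is $C^\perp$. For an index set $\alpha$ we put $q_\alpha=(q_i)_{i\in\alpha}$.

## 2 Definitions and preliminaries

The contingent cone $T_C(z)$ to a set $C$ at $z\in C$ consists of all limits of quotients $(z_k-z)/t_k$ with $z_k\in C$ and $t_k\downarrow0$. The regular normal cone is $\widehat N_C(z)=T_C(z)^0$ for $z\in C$, and is empty for $z\notin C$.

Fix $(\bar x,\bar y)\in\operatorname{Gr}S$ and put $T:=T_{\operatorname{Gr}S}(\bar x,\bar y)$.

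**Definition 2.1** The *regular coderivative* of $S$ at $(\bar x,\bar y)$ is given by

$$\widehat D^*S(\bar x,\bar y)(y^*)=\{x^*\mid (x^*,-y^*)\in T^0\}.$$

Constraints that are inactive at $\bar y$ remain inactive nearby and have zero multipliers. We delete them and assume throughout that $q(\bar y)=0$. Put

$$\mathcal L(x,y,\lambda):=F(x,y)+\sum_{i=1}^s\lambda_i\nabla q_i(y),$$

$$a_i:=\nabla q_i(\bar y),\qquad A:=\nabla_xF(\bar x,\bar y),\qquad L_\lambda:=\nabla_y\mathcal L(\bar x,\bar y,\lambda).$$

**Definition 2.2** The *Mangasarian–Fromovitz constraint qualification* (MFCQ) holds at $\bar y$ if $\lambda\ge0$ and $\sum_i\lambda_ia_i=0$ imply $\lambda=0$. The *constant rank constraint qualification* (CRCQ) holds at $\bar y$ if, for each $\alpha\subseteq\{1,\dots,s\}$, the rank of $\nabla q_\alpha(y)$ is constant near $\bar y$.

The following classical facts are the only results that we quote.

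**(F1) Karush–Kuhn–Tucker conditions** [13, Theorems 6.14 and 6.31]. Under MFCQ at $\bar y$, one has $T_\Gamma(\bar y)=\{v\mid\langle a_i,v\rangle\le0\text{ for all }i\}$. Moreover, for $y$ near $\bar y$, one has $y\in S(x)$ if and only if some $\lambda$ satisfies

$$\mathcal L(x,y,\lambda)=0,\qquad q(y)\le0,\qquad\lambda\ge0,\qquad\langle\lambda,q(y)\rangle=0.\tag{2}$$

**(F2) Farkas lemma** [12, Sects. 19 and 22]. For finitely many vectors $c_i$ and a set $\alpha$ of indices,

$$\{v\mid\langle c_i,v\rangle=0\ (i\in\alpha),\ \langle c_i,v\rangle\le0\ (i\notin\alpha)\}^0=\Big\{\sum_i\eta_ic_i\ \Big|\ \eta_i\ge0\ (i\notin\alpha)\Big\}.$$

If $C$ is a polyhedral convex cone, then so is $C^0$. Furthermore, $C^{00}=C$ and $(G^{-1}C)^0=G^TC^0$ for every linear map $G$.

**(F3) Rank theorem** [14, Theorem 9.32]. Let $\Phi$ be a $C^1$ map between finite-dimensional spaces, with $\Phi(\bar z)=0$ and with $\nabla\Phi$ of constant rank near $\bar z$. Then every $h\in\ker\nabla\Phi(\bar z)$ is the velocity of a curve in the zero set: there is $z(t)=\bar z+th+o(t)$ with $\Phi(z(t))=0$ for small $|t|$.

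Assume MFCQ. The set of multipliers

$$\Lambda:=\{\lambda\ge0\mid\mathcal L(\bar x,\bar y,\lambda)=0\}$$

is then nonempty and convex. The *critical cone* is $K:=T_\Gamma(\bar y)\cap\{F(\bar x,\bar y)\}^\perp$. For every $\lambda\in\Lambda$ we have $F(\bar x,\bar y)=-\sum_i\lambda_ia_i$, and hence

$$K=\{v\mid\langle a_i,v\rangle=0\text{ if }\lambda_i>0,\ \ \langle a_i,v\rangle\le0\text{ if }\lambda_i=0\}.\tag{3}$$

We can now state the result to be proved.

**Theorem 2.1** (cf. [8, Theorem 3.1]) *Let MFCQ and CRCQ hold at $\bar y$, and let $\bar\lambda\in\Lambda$ be arbitrary. Then, for all $y^*\in\mathbb R^m$,*

$$\widehat D^*S(\bar x,\bar y)(y^*)\supseteq\{A^Tb\mid 0\in y^*+L_{\bar\lambda}^Tb+K^0,\ -b\in K\}.\tag{4}$$

*Equality holds in (4) if, in addition,*

$$\langle v,L_{\bar\lambda}v\rangle>0\quad\text{for all }v\ne0\text{ such that }\langle a_i,v\rangle=0\text{ whenever }\bar\lambda_i>0,\tag{5}$$

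*and*

$$L_{\bar\lambda}K\subseteq\operatorname{Im}A.\tag{6}$$

In [8], both assertions are stated under the strong second-order condition (5) for *every* multiplier. It is also assumed there that all $q_i$ are convex or that $F$ is a partial gradient with respect to $y$. Thus Theorem 2.1 contains the original statement in full.

## 3 When only the constraint qualifications are imposed

From now on, MFCQ and CRCQ hold at $\bar y$. Let $J$ be the set of indices $i$ such that $\lambda_i>0$ for some $\lambda\in\Lambda$. By averaging finitely many multipliers, we obtain $\hat\lambda\in\Lambda$ whose positive components are exactly those indexed by $J$. Formula (3) for $\hat\lambda$ and (F2) give

$$\begin{aligned}K&=\{v\mid\langle a_i,v\rangle=0\ (i\in J),\ \langle a_i,v\rangle\le0\ (i\notin J)\},\\ K^0&=\Big\{\sum_i\eta_ia_i\ \Big|\ \eta_i\ge0\ (i\notin J)\Big\}.\end{aligned}\tag{7}$$

**Lemma 3.1** *Under MFCQ and CRCQ, the following hold.*

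(a) $K^\perp=\operatorname{span}\{a_i\mid i\in J\}$.

(b) $(L_\lambda-L_\mu)K\subseteq K^\perp$ *for all* $\lambda,\mu\in\Lambda$.

*Proof* (a) The inclusion $\supseteq$ is clear from (7). If $w\in K^\perp$, then $\pm w\in K^0$. Hence $w=\sum_i\eta_ia_i=-\sum_i\eta_i'a_i$ with $\eta_i,\eta_i'\ge0$ for $i\notin J$. For small $\varepsilon>0$, the vector $\hat\lambda+\varepsilon(\eta+\eta')$ belongs to $\Lambda$. The definition of $J$ forces $\eta_i=0$ for $i\notin J$.

(b) The function $g:=\langle\lambda-\mu,q\rangle$ is a linear combination of the $q_i$ with $i\in J$. It satisfies $g(\bar y)=0$ and $\nabla g(\bar y)=0$, and its Hessian at $\bar y$ is $H:=L_\lambda-L_\mu$. Let $v\in E:=\ker\nabla q_J(\bar y)$. By CRCQ and (F3), $q_J$ vanishes along a curve $y(t)=\bar y+tv+o(t)$. Therefore

$$0=g(y(t))=\tfrac12t^2\langle v,Hv\rangle+o(t^2),$$

so $\langle v,Hv\rangle=0$. Since $H$ is symmetric, polarization gives $\langle u,Hv\rangle=0$ for all $u,v\in E$. Finally, $K\subseteq E$. □

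By part (b) and the identity $K^0+K^\perp=K^0$, the polyhedral convex cone

$$P:=\{(d,v)\mid v\in K,\ -Ad-L_\lambda v\in K^0\}$$

is the same for all $\lambda\in\Lambda$. It is the preimage of $K\times K^0$ under the map $(d,v)\mapsto(v,-Ad-L_{\bar\lambda}v)$. Thus (F2) yields

$$P^0=\{(A^Tb,\ w+L_{\bar\lambda}^Tb)\mid w\in K^0,\ -b\in K\}.\tag{8}$$

The right-hand side of (4) is therefore $\{x^*\mid(x^*,-y^*)\in P^0\}$, and it remains to compare $T^0$ with $P^0$.

**Proposition 3.1** *Under MFCQ and CRCQ one has $T\subseteq P$. Consequently, (4) holds for every $\bar\lambda\in\Lambda$.*

*Proof* Let $(d,v)\in T$. Choose $t_k\downarrow0$ and points

$$(x_k,y_k)=(\bar x,\bar y)+t_k(d,v)+o(t_k)\in\operatorname{Gr}S,$$

with multipliers $\lambda^k$ as in (2). These multipliers are bounded. Otherwise, dividing $\mathcal L(x_k,y_k,\lambda^k)=0$ by $\|\lambda^k\|$ and passing to the limit along a subsequence would contradict MFCQ. We may thus assume that $\lambda^k\to\lambda\in\Lambda$.

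We have $0\ge q_i(y_k)=t_k\langle a_i,v\rangle+o(t_k)$, with $q_i(y_k)=0$ for large $k$ if $\lambda_i>0$. Hence $v\in K$ by (3). Expanding $F$ and $\nabla q$ to first order gives

$$0=\mathcal L(x_k,y_k,\lambda^k)=\mathcal L(\bar x,\bar y,\lambda^k)+t_k(Ad+L_\lambda v)+o(t_k).$$

The vector $\mathcal L(\bar x,\bar y,\lambda^k)=\sum_i(\lambda_i^k-\hat\lambda_i)a_i$ belongs to $K^0$ by (7). Dividing by $t_k$ and letting $k\to\infty$, we obtain $-Ad-L_\lambda v\in K^0$. Thus $T\subseteq P$, and $P^0\subseteq T^0$ is (4). □

*Remark 3.1* The arguments of this section are essentially known. Lemma 3.1(a) is a form of strict complementarity for linear systems. The construction of curves in the constraint set under CRCQ goes back to Janin [9]. For its second-order consequences see [1], and see [2, Lemma 3.6] for the argument in Lemma 3.1(b). The limit passage in Proposition 3.1 is the usual linearization of equilibrium constraints, cf. [10, Chap. 3].

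## 4 When the parameterization is nondegenerate

Put $L:=L_{\hat\lambda}$ and consider the nondegeneracy condition

$$\operatorname{Im}A+L\big(K\cap(-K)\big)+K^\perp=\mathbb R^m.\tag{9}$$

By Lemma 3.1(b), any other multiplier gives the same condition. We first show that (9) implies equality in (4), and then that (5) and (6) imply (9).

**Proposition 4.1** *Assume MFCQ, CRCQ and (9). If $(d,v)\in P$ and $\langle v,Ad+Lv\rangle=0$, then $(d,v)\in T$.*

*Proof* By (7) there is $\eta\in\mathbb R^s$ with

$$Ad+Lv+\sum_i\eta_ia_i=0,\qquad\eta_i\ge0\quad(i\notin J).\tag{10}$$

Taking the inner product with $v$ gives $\sum_i\eta_i\langle a_i,v\rangle=0$. All summands are nonpositive, so all vanish. Consequently,

$$\beta:=J\cup\{i\mid\eta_i>0\}\ \subseteq\ \alpha:=\{i\mid\langle a_i,v\rangle=0\}.$$

Let $V$ be the subspace of vectors in $\mathbb R^s$ that vanish outside $\beta$. It contains $\hat\lambda$ and $\eta$. On $\mathbb R^n\times\mathbb R^m\times V$, define the $C^1$ map

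$$\Phi(x,y,\lambda):=\big(\mathcal L(x,y,\lambda),\ q_\alpha(y)\big).$$

It vanishes at $\bar z:=(\bar x,\bar y,\hat\lambda)$, where its derivative is

$$\nabla\Phi(\bar z)(d',v',\eta')=\Big(Ad'+Lv'+\sum_{i\in\beta}\eta_i'a_i,\ \ \nabla q_\alpha(\bar y)v'\Big).$$

We claim that $\nabla\Phi$ has constant rank near $\bar z$. Let $r$ be the rank of $\nabla q_\alpha(\bar y)$. This matrix annihilates $K\cap(-K)$, and $J\subseteq\beta$. Hence (9) and Lemma 3.1(a) show that the range of $\nabla\Phi(\bar z)$ contains $\mathbb R^m\times\{0\}$. The range is therefore $\mathbb R^m\times\operatorname{Im}\nabla q_\alpha(\bar y)$, of dimension $m+r$. At nearby points the rank is at least $m+r$ by continuity, and at most $m+\operatorname{rank}\nabla q_\alpha(y)=m+r$ by CRCQ. This proves the claim.

By (10) and the definition of $\alpha$, we have $(d,v,\eta)\in\ker\nabla\Phi(\bar z)$. So (F3) provides a curve

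$$(x(t),y(t),\lambda(t))=(\bar x,\bar y,\hat\lambda)+t(d,v,\eta)+o(t),\qquad\lambda(t)\in V,$$

on which $\Phi$ vanishes. For small $t>0$,

$$\begin{aligned}q_i(y(t))&=0&&(i\in\alpha),&\qquad q_i(y(t))&=t\langle a_i,v\rangle+o(t)<0&&(i\notin\alpha),\\ \lambda_i(t)&=0&&(i\notin\beta),&\qquad\lambda_i(t)&=\hat\lambda_i+t\eta_i+o(t)>0&&(i\in\beta).\end{aligned}$$

Since $\beta\subseteq\alpha$, all conditions in (2) hold. Thus $(x(t),y(t))\in\operatorname{Gr}S$, and $(d,v)\in T$. □

**Theorem 4.1** *Assume MFCQ, CRCQ and (9). Then $P=T+T$, and (4) is an equality for every $\bar\lambda\in\Lambda$ and every $y^*\in\mathbb R^m$.*

*Proof* Since $P$ is a convex cone, Proposition 3.1 gives $T+T\subseteq P$. Conversely, let $(d,v)\in P$. By (9), we can write

$$Ad+Lv=Ad_1+Lv_1+w,\qquad v_1\in K\cap(-K),\quad w\in K^\perp.$$

Put $(d_2,v_2):=(d-d_1,v-v_1)$. Proposition 4.1 applies to both pairs:

- We have $\pm v_1\in K$ and $-Ad_1-Lv_1=-Ad-Lv+w\in K^0$. Hence $(d_1,v_1)\in P$ and $\langle v_1,Ad_1+Lv_1\rangle=0$.
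- We have $v_2\in K$ and $Ad_2+Lv_2=w\in K^\perp$. Hence $(d_2,v_2)\in P$ and $\langle v_2,Ad_2+Lv_2\rangle=0$.

Thus $P=T+T$. It follows that $P^0=T^0$, and (8) gives equality in (4). □

*Proof of Theorem 2.1* Inclusion (4) was proved in Proposition 3.1. Assume (5) and (6), and let $b$ be orthogonal to $\operatorname{Im}A+K^\perp$. Then $b\in\operatorname{span}K$, so $L_{\bar\lambda}b\in\operatorname{Im}A$ by (6). Therefore $\langle b,L_{\bar\lambda}b\rangle=0$. By (3), $\langle a_i,b\rangle=0$ whenever $\bar\lambda_i>0$, so (5) forces $b=0$. We conclude that

$$\operatorname{Im}A+K^\perp=\mathbb R^m.$$

Hence (9) holds, and Theorem 4.1 gives the equality. □

*Remark 4.1* Nondegeneracy conditions of the type (9), and the use of the index set $J$ in this context, go back to Gfrerer and Outrata [5]. For affine $q$, the equality under (9) follows from Gfrerer and Ye [6, Lemma 2], whose proof uses the Mordukhovich criterion and [5, Theorem 4]. The splitting in Theorem 4.1 adapts the two families of test directions in the proof of [8, Theorem 3.1]. The simplification offered here comes from two steps: deriving (9) from (5) and (6), and applying the rank theorem jointly in $(x,y,\lambda)$ at a multiplier of maximal support.

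Condition (9) is trivially satisfied when $A$ is surjective. We thus also recover [8, Corollary 3.2 and Theorem 4.1], with no convexity or second-order assumption (cf. [5,7]).

**Corollary 4.1** *If MFCQ and CRCQ hold at $\bar y$ and $A$ is surjective, then (4) is an equality for every $\bar\lambda\in\Lambda$ and every $y^*\in\mathbb R^m$.*

In the following example, Theorem 4.1 applies although $A$ is not surjective and (5) fails for every multiplier.

*Example 4.1* Let $n=1$, $m=3$, $(\bar x,\bar y)=(0,0)$, and

$$F(x,y)=(-1,-1,x)^T,\qquad q(y)=\big(y_1-y_3^2,\ \ y_2,\ \ y_1+y_2+y_2^2-y_3^2,\ \ -y_3\big)^T.$$

The gradients of $q_1,q_2,q_4$ are linearly independent, and $\nabla q_3=\nabla q_1+(1+2y_2)\nabla q_2$. Hence MFCQ and CRCQ hold at the origin. One finds

$$\Lambda=\{(1-\tau,1-\tau,\tau,0)\mid0\le\tau\le1\},\qquad K=\{0\}\times\{0\}\times\mathbb R_+,$$

$$A=(0,0,1)^T,\qquad L_\lambda=\operatorname{diag}(0,2\tau,-2).$$

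Since $\operatorname{Im}A+K^\perp=\mathbb R^3$, Theorem 4.1 gives

$$\widehat D^*S(0,0)(y^*)=\{x^*\mid x^*\le0,\ 2x^*\le y_3^*\}.$$

This can be checked directly. By (2), near the origin $\operatorname{Gr}S$ consists of the ray $(t,0,0,0)$ and the arc $(2t,t^2,0,t)$, where $t\ge0$. Their tangent directions give the same two inequalities. In particular, $S$ has no single-valued localization at the reference point.

## 5 Conclusions

Under MFCQ and CRCQ, the contingent cone $T$ to the graph of $S$ lies in a polyhedral convex cone $P$ that does not depend on the multiplier. If (9) also holds, the rank theorem shows that every element of $P$ is a sum of two elements of $T$. The exact coderivative formula then follows from the Farkas lemma. The second-order and range conditions of [8] together imply (9), and so does surjectivity of $\nabla_xF(\bar x,\bar y)$. One argument therefore covers both settings in which [8] computes the regular coderivative of $S$ exactly.
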